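# Convolution factors of the noise and posterior consistency in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when prior positivity alone, with no sieve or entropy condition, gives posterior consistency in nonparametric regression with an unknown noise distribution. For every fixed or random design, the posterior can accumulate only at factorizations of the true noise law into two parts, one of which is absorbed into the regression function. Conversely, unless a positive fraction of the design is replicated, there is a prior with full support whose posterior visits all the absorbable parts at a generic true function. This gives a necessary and sufficient condition. When only the scale is unknown, the possible limits of $\sigma/\sigma_0$ are given by the Urbanik decomposability semigroup of the noise. Among the densities proportional to $\exp(-|z/\sigma|^p)$, with $p\ge1$ and $\sigma$ bounded away from zero, prior positivity is insufficient exactly for $p=1$ and $p=2$. We also find the exact rate that prior mass guarantees, and the critical size of a sieve when one is needed. The latter result corrects the multi-dimensional theorems of Choi and Schervish (2007).

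*AMS subject classification:* Primary 62G20, 62G08; Secondary 62C10, 60E07

*Keywords:* Almost sure consistency; Decomposability semigroup; Kullback–Leibler support; Sieve; Unknown noise scale

## 1. Introduction

This paper gives a necessary and sufficient condition for posterior consistency in nonparametric regression to follow from prior positivity alone, when both the regression function and the noise distribution are unknown. Schwartz [16] showed that a prior charging every Kullback–Leibler neighborhood of the truth has a weakly consistent posterior. In stronger topologies this is not enough [4]. The usual remedy is a sieve, that is, a set of small entropy whose complement has exponentially small prior probability.

Amewou-Atisso et al. [1] and Ghosal and Roy [12] carried the testing method to semiparametric and binary regression. Choi and Schervish [7] treated nonparametric regression with normal noise of unknown variance, and noted an extension to Laplace noise. Later work gave rates and better tests, still by means of sieves [13,14,19]. Sieves can be avoided by raising the likelihood to a power below one [5]. Castillo and Randrianarisoa [6] transfer such results to the ordinary posterior through a specially chosen prior on the variance. For the ordinary posterior, prior positivity is also known to suffice in models where weak convergence implies strong convergence; see [2,3,21].

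These results do not tell us when a regression problem needs a sieve, or what the posterior can do without one. We answer both questions.

First, we identify the possible limits of the posterior. If $G_0$ is the true noise law, they are described by the solutions of
$$\mu*G=G_0,$$
where $G$ is a noise law allowed by the prior and $\mu$ is the distribution of the error $\eta-\eta_0$ over the design. Prior positivity therefore suffices if and only if this equation has only the trivial solution or the design is replicated. The prior on the noise may be parametric or nonparametric.

Second, we solve the equation for some familiar families. A known noise law never needs a sieve. With an unknown scale bounded away from zero, the normal and Laplace laws are the only log-concave exponential power laws that need one.

Third, we show that in scale families the absence of factors yields a rate of convergence, and that this rate is exact. When factors exist, a sieve on an arbitrarily small part of the covariate space restores consistency everywhere, and the critical bound on the derivatives is of order $n^{1/d}$.

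Our tests come from Schwartz's argument for weak consistency. The use of rough functions whose mixture imitates the truth goes back to the counterexamples in [4,8], and the construction of a posterior that wanders at generic parameters follows Freedman [11]. Finocchio and Schmidt-Hieber [10] found inconsistent variance posteriors in a Gaussian sequence model. To our knowledge, the characterization by convolution factors is new.

Section 2 states a general testing theorem and Section 3 describes the model. Section 4 introduces the conditions, and Section 5 contains the main results. Examples are in Section 6 and open questions in Section 7. The appendices contain the proofs.

## 2. A theorem without sieves for non-i.i.d. observations

Let $Z_1,Z_2,\dots$ be independent with jointly measurable densities $f_i(\cdot;\theta)$ and joint law $P_\theta$. Write $P_0=P_{\theta_0}$, $D_n=(Z_1,\dots,Z_n)$ and
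$$L_n(\theta)=\prod_{i=1}^n\frac{f_i(Z_i;\theta)}{f_i(Z_i;\theta_0)}.$$
We use prior positivity in the following form.

**(P)** For every $\epsilon>0$, $e^{n\epsilon}\int L_n\,d\Pi\to\infty$ a.s. $[P_0]$.

This follows from condition (A1) of [7, Theorem 1]; see (A.5) there. For i.i.d. observations it follows from Schwartz's Kullback–Leibler condition.

For an event $E$ determined by $D_n$, Fubini's theorem gives
$$\mathrm E_0\Big[1_E\int_A L_n\,d\Pi\Big]\le\int_A P_\theta(E)\,d\Pi(\theta).\tag{1}$$
Call a sequence of parameter sets $A_n$ *testable* if there are such events $E_n$ and a constant $b>0$ for which, for all large $n$,
$$P_0(E_n^C)\le e^{-bn},\qquad \sup_{\theta\in A_n}P_\theta(E_n)\le e^{-bn}.$$
Suppose that (P) holds, and that $A_n$ is testable or has exponentially small prior probability. Then (1), Markov's inequality and the Borel–Cantelli lemma give $\Pi(A_n\mid D_n)\to0$ a.s. $[P_0]$.

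**Theorem 1.** *For each $n$, let $T_{n1},\dots,T_{nm_n}$, $m_n\le n$, be statistics with values in $(-\infty,\infty]$ that depend on disjoint subsets of $Z_1,\dots,Z_n$. Define*
$$F_{n,\theta}(t)=\frac1n\sum_jP_\theta(T_{nj}\le t),\qquad \Delta_n(\theta)=\sup_{t\in\mathbb R}|F_{n,\theta}(t)-F_{n,\theta_0}(t)|.$$
*For every $r\ge16/\sqrt n$ there is an event $E$ such that*
$$P_0(E^C)\le e^{-nr^2/8},\qquad \sup_{\Delta_n(\theta)\ge r}P_\theta(E)\le e^{-nr^2/8}.$$
*In particular, $\{\Delta_n\ge r\}$ is testable for every fixed $r>0$.*

## 3. The model

We observe $Z_i=(X_i,Y_i)$, where
$$Y_i=\eta(X_i)+\epsilon_i,\qquad \epsilon_i\ \text{i.i.d. with density } g,\qquad \theta=(\eta,g)\sim\Pi .\tag{2}$$
The function $\eta$ is continuous on $[0,1]^d$, and the noise is independent of the covariates. The law with density $g$ is denoted by $G$, and its characteristic function by $\hat G$. To fix the location, we require every $G$ to have zero as a median, and the true law $G_0$ to have no other median.

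The covariates are either a fixed sequence $x_1,x_2,\dots$ or an i.i.d. sample from a distribution $Q$. In the first case $Q_n$ is the empirical measure of $x_1,\dots,x_n$. In the second, $Q_n=Q$. Let
$$\mu_n(\eta)=\text{the law of }\eta(X)-\eta_0(X)\text{ for }X\sim Q_n .$$
Write $d_P$ for the Prokhorov distance and $d_K$ for the Kolmogorov distance. The posterior is *consistent* if $\Pi(W_{\epsilon,n}\mid D_n)\to1$ a.s. $[P_0]$ for every $\epsilon>0$, where
$$W_{\epsilon,n}=\{\theta:\ d_P(\mu_n(\eta),\delta_0)<\epsilon,\ d_P(G,G_0)<\epsilon\}.$$
The first distance is the in-probability metric of [7].

In a *scale family*, $G=G^{(c)}$ is the law of $c\epsilon$, where $\epsilon\sim G_0$ and $c=\sigma/\sigma_0$. Convergence of $G$ to $G_0$ then means $\sigma\to\sigma_0$.

Two properties of the design will matter.

* For a fixed design, let $r_n$ be the proportion of indices $i\le n$ such that $x_i=x_j$ for some other $j\le n$. The design is *replicated* if $\liminf r_n>0$. A random design is replicated if $Q$ has an atom.
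* A fixed design is *regular* if $\min_{i<j\le n}|x_i-x_j|\ge\delta n^{-1/d}$ for some $\delta>0$ and all $n$. Listing the points of the dyadic grids in order gives an example. A random design is regular if $Q$ has a bounded density.

## 4. Necessary and sufficient conditions

### 4.1. Existence of tests

For a Borel set $B$ with $Q_n(B)>0$, define $\mu_n^B(\eta)$ as above, with $Q_n(\cdot\mid B)$ in place of $Q_n$. In Theorem 1, take $T_{ni}=Y_i-\eta_0(X_i)$ if $X_i\in B$ and $T_{ni}=\infty$ otherwise. The resulting discrepancy is
$$\Delta_n^B(\theta)=Q_n(B)\,d_K\big(\mu_n^B(\eta)*G,\ G_0\big).\tag{3}$$
Suppose that $\eta-\eta_0\ge a$ throughout $B$, or $\eta-\eta_0\le-a$ throughout $B$, where $a>0$. Evaluating the distribution functions at $a$ or $-a$ gives, whatever $G$ is,
$$\Delta_n^B(\theta)\ge\kappa(a)Q_n(B),\qquad \kappa(a)=\min\{G_0((0,a)),\,G_0((-a,0))\}>0.\tag{4}$$

Let $\mathcal S$ be the support of the prior distribution of $G$ in the space of all laws on $\mathbb R$, with the weak topology. It may contain laws without densities, such as $\delta_0$. Define
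$$\mathcal F=\{(\mu,G):\ G\in\mathcal S,\ \mu\text{ is a probability law},\ \mu*G=G_0\}.$$
A law $G\neq G_0$ that satisfies $\mu*G=G_0$ for some $\mu$ is a *proper factor* of $G_0$.

**Theorem 2.**

(i) *For every open $U\supset\mathcal F$, the sets $\{\theta:G\in\mathcal S,\ (\mu_n(\eta),G)\notin U\}$ are testable.*

(ii) *If the design is replicated, the sets $W_{\epsilon,n}^C$ are testable for every $\epsilon>0$.*

The set $\mathcal F$ has to be excluded for the following reason. If the errors $\eta(x_i)-\eta_0(x_i)$ are drawn independently from $\mu$, and the noise from $G$, then the data have exactly their true distribution.

### 4.2. Conditions for prior distributions

The positive results need only (P). For the converse we fix a prior $\Pi_2$ on the noise density and consider products $\Pi=\Pi_1\times\Pi_2$. Let $K(g_0,g)=\int g_0\log(g_0/g)$.

**Assumption R.**

(i) $\Pi_2\{g:K(g_0,g)<\epsilon\}>0$ for every $\epsilon>0$.

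(ii) $\int g_0(z)\{|\log g_0(z)|+\log(1+z^2)\}\,dz<\infty$.

(iii) $\Pi_2$-almost every $g$ is positive and continuous, and for every $T$,
$$\int g_0(z)\sup_{|u|\le T}|\log g(z-u)|\,dz<\infty .$$

This holds for the exponential power, logistic, Student and contaminated normal scale families whenever $\sigma_0$ is in the support of the prior.

Under Assumption R, (P) holds for every $\Pi_1$ that has $\eta_0$ in its sup-norm support. Indeed,
$$K_\delta(g)=\int g_0(z)\sup_{|u|\le\delta}\log\frac{g_0(z)}{g(z-u)}\,dz$$
decreases to $K(g_0,g)$ as $\delta\downarrow0$. Hence $\{\|\eta-\eta_0\|_\infty\le\delta,\ K_\delta(g)<\epsilon\}$ has positive prior probability for some $\delta$. At each point of this set $e^{n\epsilon}L_n\to\infty$ a.s., by the strong law. Fubini's theorem and Fatou's lemma then give (P).

## 5. Posterior consistency in nonparametric regression problems

The first theorem identifies the possible limits of the posterior. We write $C^1$ for the Banach space of continuously differentiable functions on $[0,1]^d$.

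**Theorem 3.**

(1) *Let $\Pi$ be any prior satisfying (P), and let the design be arbitrary. For every open $U\supset\mathcal F$,*
$$\Pi\{(\mu_n(\eta),G)\in U\mid D_n\}\to1\quad a.s.\ [P_0].$$
*Moreover, if the marginal posterior of either $\eta$ or $G$ is consistent, then so is the joint posterior.*

(2) *Suppose that Assumption R holds and the design is not replicated. There are a prior $\Pi_1$ with full support in $C^1$ and a dense $G_\delta$ subset $\mathcal B$ of $C^1$ with the following property. If $\eta_0\in\mathcal B$, then a.s. $[P_0]$, for every $(\mu,G)\in\mathcal F$ and every neighborhood $U$ of $\mu$,*
$$\limsup_{n\to\infty}\ \Pi\{\mu_n(\eta)\in U\mid D_n\}=1 .$$

**Theorem 4.** *Suppose that Assumption R holds. For every continuous $\eta_0$ and every fixed or random design, the following are equivalent.*

(a) *The posterior is consistent for every $\Pi_1$ that has $\eta_0$ in its sup-norm support.*

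(b) *The design is replicated, or $\mathcal S$ contains no proper factor of $G_0$.*

For a scale family, the factors are described by the nonnegative part of the decomposability semigroup of Urbanik [18]:
$$D(G_0)=\{c\in[0,1]:\ \mu*G^{(c)}=G_0\text{ for some law }\mu\}.$$
This set always contains $0$ and $1$.

**Corollary 5.** *In a scale family, let $S\subset[0,\infty)$ be the closed support of the prior of $\sigma/\sigma_0$. Under (P), the posterior probability that $\sigma/\sigma_0$ lies in a given neighborhood of $S\cap D(G_0)$ tends to one a.s. In the situation of Theorem 3(2), every neighborhood of every point of $S\cap D(G_0)$ a.s. has posterior probability with upper limit one.*

**Remark 6.** For a fixed design and a scale family with an exponential moment, (P) and consistency imply consistency in $L^1(Q_n)$, the metric used in [7]. To see this, put $h=\eta-\eta_0$ and note that
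$$(|h(x_i)|-2T)_+\le(|Y_i-\eta_0(x_i)|-T)_++(|Y_i-\eta(x_i)|-T)_+ .$$
Fix $\delta>0$ and take $T$ large. By Chernoff's bound, the events $\{\sum_i(|Y_i-\eta_0(x_i)|-T)_+\le n\delta\}$ show that
$$\Big\{\sigma\le2\sigma_0,\ \int(|h|-2T)_+\,dQ_n>2\delta\Big\}$$
is testable. Consistency controls the remaining term $\int\min(|h|,2T)\,dQ_n$.

Next we ask how much of a sieve is needed when proper factors exist. The condition in [7] is
$$\Pi_1(\Theta_{1n}^C)\le Ce^{-bn},\qquad \Theta_{1n}=\{\eta:\|\eta\|_\infty<M_n,\ \|\partial\eta/\partial x_i\|_\infty<M_n,\ i\le d\},\tag{5}$$
for some $C,b>0$.

**Theorem 7.**

(1) *Assume (P), and let $B$ be a Borel set with $\liminf Q_n(B)>0$. Suppose there are sets $\mathcal H_n$ with $\Pi(\eta\notin\mathcal H_n)\le Ce^{-bn}$ whose covering numbers, in the supremum norm over $B$, satisfy $\log N(\delta,\mathcal H_n)=O(n)$ for each $\delta>0$. Then the posterior is consistent. In particular, (5) suffices if $M_n=O(n^{1/d})$.*

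(2) *If the design is regular and $M_n/n^{1/d}\to\infty$, the prior in Theorem 3(2) can be chosen to satisfy (5).*

Part (1) imposes no sieve on $\eta$ outside $B$, and none on the noise density.

**Remark 8.** In [7], $M_n=n^\alpha$ with $1/2<\alpha<1$ is allowed in every dimension. For normal noise $D(G_0)=[0,1]$, so Theorem 7(2) shows that Theorems 4(1) and 6 of [7] fail for this choice when $d\ge2$. The cause is the entropy bound in Section 4.1 there: Theorem 2.7.1 of [20] gives the order $(M_n/\epsilon)^d$, and not $M_n/\epsilon^d$. The one-dimensional results are unaffected.

Finally, the absence of factors yields a rate. Let $K_i(\theta)$ and $V_i(\theta)$ be the mean and variance under $P_0$ of $\log\{f_i(Z_i;\theta_0)/f_i(Z_i;\theta)\}$. Let $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$. We allow the prior to depend on $n$, and require
$$\Pi_n\Big\{\sum_{i\le n}K_i\le n\varepsilon_n^2,\ \sum_{i\le n}V_i\le n\varepsilon_n^2\Big\}\ge e^{-n\varepsilon_n^2}.\tag{6}$$

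**Theorem 9.** *Consider a scale family with $\sup_z|z|g_0(z)<\infty$. Suppose either that $\sigma$ is known, or that $\sigma/\sigma_0\ge c_0$ under the priors, where $0<c_0<1$ and $D(G_0)\cap[c_0,1)=\emptyset$.*

(1) *There is a constant $M$ such that, for every design and all priors satisfying (6),*
$$\Pi_n\Big\{\Big|\frac\sigma{\sigma_0}-1\Big|+\int\min\{(\eta-\eta_0)^2,1\}\,dQ_n>M\varepsilon_n\ \Big|\ D_n\Big\}\to0\quad\text{in }P_0\text{-probability}.$$

(2) *Suppose that the design is fixed with distinct points, $g_0>0$, and $\int g_0(z-1)^2/g_0(z)\,dz<\infty$. Then there are $m>0$ and priors satisfying (6) for which the posterior probability that the integral exceeds $m\varepsilon_n$ tends to one in $P_0$-probability.*

## 6. Examples of nonparametric regression problems

### 6.1. Example 1: known noise, normal noise and Laplace noise

If the noise law is known, then $\mathcal S=\{G_0\}$, and every prior satisfying (P) is consistent. For the Gaussian process priors of [7, Section 6.2], for instance, no tail condition on the smoothing parameter is then needed.

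For normal noise of unknown scale, $D(G_0)=[0,1]$. The posterior may assign any part of the variance to the regression function, and the error $\eta-\eta_0$ is then distributed over the design approximately as $N(0,\sigma_0^2-\sigma^2)$. By Cramér's decomposition theorem, these are the only possible failures even if the prior on the noise is nonparametric.

For Laplace noise we also have $D(G_0)=[0,1]$, because
$$\frac{1+c^2t^2}{1+t^2}=c^2+\frac{1-c^2}{1+t^2}$$
is a characteristic function.

### 6.2. Example 2: exponential power noise

**Theorem 10.** *Let $g_0(z)\propto\exp(-|z/\sigma_0|^p)$ with $p\ge1$. Then $D(G_0)=[0,1]$ if $p\in\{1,2\}$, and $D(G_0)=\{0,1\}$ otherwise.*

Suppose that the design is not replicated and that the prior of $\sigma$ has support $[\underline\sigma,\infty)$, where $0<\underline\sigma<\sigma_0$. By Theorems 4 and 10, *every $\Pi_1$ with $\eta_0$ in its support is consistent if and only if $p\notin\{1,2\}$.* Theorem 9 then gives a rate.

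The lower bound on $\sigma$ may be arbitrarily small but cannot be dropped. The point $0\in D(G_0)$ corresponds to a posterior that interpolates the data.

### 6.3. Example 3: contaminated normal noise and noise of unknown shape

Suppose that $G_0$ has an entire moment generating function $\Psi$, and that $\mu*G^{(c)}=G_0$ with $0<c<1$. Then $\mu$ has all exponential moments, and $\Psi(z)=\Psi(cz)\int e^{zu}\,d\mu(u)$ on $\mathbb C$. Hence
$$\Psi(z)=0\ \Longrightarrow\ \Psi(z/c)=0.\tag{7}$$
Take $G_0=(1-\alpha)N(0,1)+\alpha N(0,s^2)$, with $s>1$ and $0<\alpha<1/2$. Then $\Psi$ has zeros, and all of them satisfy
$$\operatorname{Re}z^2=\frac{2}{s^2-1}\log\frac{1-\alpha}{\alpha}\ne0 .$$
So $D(G_0)=\{0,1\}$, however small the contamination is.

Now let the shape of the noise be unknown, with all densities bounded by a common constant, so that $\delta_0\notin\mathcal S$. If $G_0$ is indecomposable, every prior satisfying (P) is consistent. Indecomposable laws form a dense $G_\delta$ among the absolutely continuous laws [15].

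## 7. Discussion

Under prior positivity, a regression posterior can fail only by moving a convolution factor of the noise into the regression function. Whether this is possible depends on the noise family and on replication in the design. A sieve is one way of preventing it.

Three questions remain. Our converse uses Assumption R, which excludes compactly supported noise. There a few close design points may rule out a factor, so the condition on the design may be different. Theorem 9 covers scale families only, and a rate for noise of unknown shape would require quantitative stability of the equation $\mu*G=G_0$. Finally, we have assumed throughout that the noise model is correctly specified.

## Appendix A. Proof of Theorem 1

Let $\hat F(t)=n^{-1}\sum_j1\{T_{nj}\le t\}$. The $T_{nj}$ are independent under every $P_\theta$. After symmetrization and ordering of the $T_{nj}$, we obtain
$$\mathrm E_\theta\|\hat F-F_{n,\theta}\|_\infty\le\frac2n\,\mathrm E\max_{k\le n}|S_k|\le\frac4{\sqrt n}\le\frac r4,$$
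where $S_k$ is a simple random walk and the second step is Doob's inequality. The bounded differences inequality gives
$$P_\theta(\|\hat F-F_{n,\theta}\|_\infty\ge r/2)\le e^{-nr^2/8}.$$
Take $E=\{\|\hat F-F_{n,\theta_0}\|_\infty<r/2\}$. ∎

## Appendix B. Proof of Theorem 2

Let $G^s$ be the law of the difference of two independent draws from $G$.

**Lemma 11.** *Suppose that each $G_k$ has zero as a median and that $\mu_k*G_k\to G_0$ weakly. Then both sequences are tight, and every limit point $(\mu,G)$ satisfies $\mu*G=G_0$. If also $\mu_k\to\delta_0$ or $G_k^s\to G_0^s$, then $(\mu_k,G_k)\to(\delta_0,G_0)$.*

**Proof.** The median condition gives $\mu_k((t,\infty))\le2(\mu_k*G_k)((t,\infty))$, and similarly for left tails. So $\mu_k$ is tight. The sequence $G_k$ is then tight, since it consists of laws of differences of tight variables. Convolution is weakly continuous, which proves the first assertion.

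If a limit point has $\mu=\delta_0$, then $G=G_0$. If it has $G^s=G_0^s$, then $|\hat G|=|\hat G_0|$. Hence $|\hat\mu|=1$ near zero, and $\mu=\delta_a$ for some $a$. This makes $a$ a median of $G_0$, so $a=0$. ∎

For (i), Lemma 11 gives $r>0$ such that $G\in\mathcal S$ and $d_K(\mu*G,G_0)<r$ imply $(\mu,G)\in U$. Apply Theorem 1 and (3) with $B=[0,1]^d$.

For (ii), a fixed design contains at least $nr_n/3$ disjoint pairs of indices with equal covariates. Use the differences of their responses as the statistics in Theorem 1. For a random design use $Y_{2j-1}-Y_{2j}$ if $X_{2j-1}=X_{2j}$, and $\infty$ otherwise. In both cases $\Delta_n\ge a\,d_K(G^s,G_0^s)$ for some $a>0$ and all large $n$. By Lemma 11 there is $r>0$ such that
$$W_{\epsilon,n}^C\subset\{d_K(\mu_n(\eta)*G,G_0)\ge r\}\cup\{d_K(G^s,G_0^s)\ge r\}.$$
Both sets are testable, and so is their union. ∎

## Appendix C. Proofs of Theorems 3 and 4 and Corollary 5

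The first assertion of Theorem 3(1) follows from Theorem 2(i). For the second, Theorem 1 shows that the posterior concentrates on $\{d_K(\mu_n(\eta)*G,G_0)<r\}$ for each $r>0$. Now apply the last assertion of Lemma 11.

We turn to Theorem 3(2). For a fixed design, choose an infinite set $\mathbb N'$ of sample sizes along which $r_n\to0$ and $Q_n$ converges weakly. Let $x_*$ be a point in the support of the limit. For a random design, let $\mathbb N'=\mathbb N$ and take $x_*$ in the support of $Q$. In both cases,
$$\liminf_{n\in\mathbb N'}Q_n(B)>0\quad\text{for every neighborhood }B\text{ of }x_*.\tag{C.1}$$

**Lemma 12.** *Let $\eta_0\in C^1$ and $(\mu,G)\in\mathcal F$. Let $U$ be a neighborhood of $\mu$, and let $\epsilon,\alpha>0$. For all large $n\in\mathbb N'$ there is a probability measure $\Lambda$ on $C^1$ such that:*

(a) *$\Lambda$-almost every $\eta$ satisfies $\mu_n(\eta)\in U$ and equals $\eta_0+1$ on one fixed neighborhood of $x_*$;*

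(b) *$P_0\{\iint L_n\,d\Lambda\,d\Pi_2\ge e^{-n\epsilon}\}\ge1-\alpha$;*

(c) *if the design is regular, then $\|\eta\|_{C^1}\le An^{1/d}$ $\Lambda$-a.s., where $A$ does not depend on $n$.*

**Proof.** Choose continuous functions $\phi_1,\dots,\phi_J:\mathbb R\to[0,1]$ and $\tau\in(0,1)$ such that $U$ contains every $\nu$ with $\max_l|\int\phi_l\,d(\nu-\mu)|<3\tau$. We may assume that $\epsilon\le\tau^2$.

*Step 1: approximating the factorization in Kullback–Leibler divergence.* Let $p_s$ be the Cauchy density with scale $s$, and put $k=(1-\beta)p_s+\beta p_1$. As $s\to0$, $p_s*g_0\to g_0$ almost everywhere. Also $k*g_0\ge\beta\,p_1*g_0$, which is bounded below by a multiple of $1/(1+z^2)$. By R(ii) and the reverse Fatou lemma,
$$\limsup_{s\to0}K(g_0,k*g_0)\le-\log(1-\beta).$$
We can therefore fix $\beta$ and $s$ so that $K(g_0,k*g_0)<\epsilon/8$, and so that $\mu'=\mu*k$ satisfies $\max_l|\int\phi_l\,d(\mu'-\mu)|<\tau$.

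As $G'\to G$ weakly, the density of $\mu'*G'$ tends pointwise to $k*g_0$. It stays between a multiple of $1/(1+z^2)$ and $\sup k$. Dominated convergence and $G\in\mathcal S$ give
$$\Pi_2\{g:K(g_0,\mu'*g)<\epsilon/8\}>0 .$$
Let $\tilde\mu$ be $\mu'$ conditioned on $[-T,T]$. By R(iii) and monotone convergence, $K(g_0,\tilde\mu*g)\to K(g_0,\mu'*g)$ as $T\to\infty$.

Hence there are $T\ge1$, $C<\infty$ and a set $V$ with $\Pi_2(V)>0$ such that $\max_l|\int\phi_l\,d(\tilde\mu-\mu)|<\tau$ and, for all $g\in V$,
$$K(g_0,\tilde\mu*g)<\epsilon/8,\qquad \int g_0H_g\le C,\quad\text{where } H_g(z)=\sup_{|u|\le T}|\log g(z-u)|.$$
Fix $\gamma\in(0,\tau)$ with $8C\gamma/\epsilon\le\alpha/2$.

*Step 2: separating the design points.* We choose smooth functions $b_0,\dots,b_m$ with values in $[0,1]$ and disjoint supports. Call an index $i\le n$ *good* if, for some $j\ge1$, $b_j(X_i)=1$ and $b_j$ vanishes at the other $n-1$ covariates. Otherwise call it *bad*. We require that

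* $b_0=1$ near $x_*$;
* $Q_n(b_j>0)\le1/n$ for $j\ge1$;
* the expected number of bad indices is at most $\gamma n$.

For a fixed design, place a narrow bump at $x_*$ and at every $x_i\ne x_*$ that occurs only once among $x_1,\dots,x_n$. At most $nr_n+1$ indices are bad.

For a random design, $Q$ has no atoms. Choose finitely many disjoint compact sets avoiding $x_*$, each of mass below $\gamma/(2n)$ and together of mass at least $1-\gamma/2$. Let $b_j$ equal one on the $j$th set and have support of mass at most $\gamma/(2n)$. Each index is then bad with probability at most $\gamma$.

For regular designs the gradients can be made $O(n^{1/d})$. In the fixed case use bumps of radius $\delta n^{-1/d}/3$, omitting the boundedly many design points within $\delta n^{-1/d}$ of $x_*$. In the random case let $\bar q$ bound the density, and use a grid of cubes with side of order $n^{-1/d}$ and volume at most $\gamma/(3\bar qn)$. In each cube take a bump equal to one on a fraction $1-\gamma/(3\bar q)$ of it. Omit boundedly many cubes to make room for $b_0$. An index is then bad with probability at most $2\gamma/3+O(1/n)$.

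*Step 3: the marginal likelihood.* Let $\Lambda'$ be the law of
$$\eta=\eta_0+b_0+\sum_{j\ge1}W_jb_j,\qquad W_j\ \text{i.i.d. with law }\tilde\mu .$$
Then $|\eta-\eta_0|\le T$. Put $e_i=Y_i-\eta_0(X_i)$. For a bad index, the numerator of its factor in $L_n$ is at least
$$e^{-H_g(e_i)}\ge(\tilde\mu*g)(e_i)\,e^{-2H_g(e_i)}.$$
Good indices involve distinct $W_j$. Therefore
$$\int L_n\,d\Lambda'\ge\prod_{i=1}^n\frac{(\tilde\mu*g)(e_i)}{g_0(e_i)}\ \exp\Big\{-2\sum_{i\text{ bad}}H_g(e_i)\Big\}.$$
Let $\ell$ and $\bar H$ be the averages of $\log\{g_0/(\tilde\mu*g)\}$ and $H_g$ under $\Pi_2(\cdot\mid V)$. Both are $G_0$-integrable. Jensen's inequality gives
$$\log\iint L_n\,d\Lambda'\,d\Pi_2\ge\log\Pi_2(V)-\sum_{i=1}^n\ell(e_i)-2\sum_{i\text{ bad}}\bar H(e_i).$$
By the law of large numbers, the first sum is at most $n\epsilon/4$ with probability tending to one. The bad indices are independent of the noise, so $2\sum_{\text{bad}}\bar H(e_i)$ exceeds $n\epsilon/4$ with probability at most $8C\gamma/\epsilon$. Thus, with probability at least $1-\alpha/2-o(1)$,
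$$\iint L_n\,d\Lambda'\,d\Pi_2\ge\Pi_2(V)e^{-n\epsilon/2}.\tag{C.2}$$

*Step 4: conditioning.* Under $\Lambda'$, the mean of $\int\phi_l\,d\mu_n(\eta)$ is within $\gamma$ of $\int\phi_l\,d\tilde\mu$. Changing $W_j$ changes this variable by at most $Q_n(b_j>0)$, and the squares of these bounds sum to at most $1/n$. The bounded differences inequality gives
$$\Lambda'\{\mu_n(\eta)\notin U\}\le2Je^{-2n\tau^2}.$$
By (1), this set contributes at most $e^{-n\epsilon}$ to the left side of (C.2), with probability tending to one. Take $\Lambda$ to be $\Lambda'$ conditioned on $\{\mu_n(\eta)\in U\}$. ∎

**Proof of Theorem 3(2).** Fix countable bases of nonempty open sets for the weak topology and for $C^1$. Let $(U_k,O_k)$ list, each infinitely often, all pairs of basic sets in which $U_k$ contains the first coordinate of a point of $\mathcal F$.

We construct finite measures $0=\rho_0\le\rho_1\le\cdots$ on $C^1$. Each will be a finite sum of measures under which $\eta$ agrees with one fixed function on a fixed neighborhood of $x_*$. Put $w_1=1$.

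At step $k$, choose $\zeta_k\in O_k$ and $0<v_k\le w_k$, and set $\rho'=\rho_{k-1}+v_k\delta_{\zeta_k}$. Under $\rho'$, $\eta(x_*)$ takes finitely many values. Choose $\xi_k\in O_k$ whose value at $x_*$ is none of them. During this step $\xi_k$ plays the part of $\eta_0$, and $P^{(k)}$ denotes the corresponding law of the data.

There are $a>0$ and a neighborhood $B$ of $x_*$ such that (4) applies to $\rho'$-almost every $\eta$. By (C.1), Theorem 1 and (1), there is $\epsilon>0$ such that
$$P^{(k)}\Big\{\iint L_n\,d\rho'\,d\Pi_2>e^{-3n\epsilon}\Big\}\to0\quad\text{along }\mathbb N'.$$
Choose $n_k>n_{k-1}$ in $\mathbb N'$ so large that

* this probability is at most $2^{-k}$;
* $w_ke^{n_k\epsilon}\ge k$;
* Lemma 12 provides a measure $\Lambda_k$ for $U_k$, $\epsilon$ and $\alpha=2^{-k}$.

Set
$$\rho_k=\rho'+w_ke^{-n_k\epsilon}\Lambda_k,\qquad t_k=w_ke^{-2n_k\epsilon},\qquad w_{k+1}=\frac{2^{-k}t_k}{4k}.$$
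Let $\Pi_1$ be the normalized limit of the $\rho_k$. It has full support because of the atoms $\zeta_k$.

Consider the unnormalized marginal likelihood ratio at time $n_k$ under $P^{(k)}$. Each of the following holds with probability at least $1-2^{-k}$.

* The term containing $\Lambda_k$ contributes at least $t_k$.
* The measure $\rho'$ contributes at most $e^{-3n_k\epsilon}\le t_k/k$.
* All later terms together contribute at most $t_k/k$. This follows from (1), since their total mass is at most $4w_{k+1}$.

Let $A_k$ be the set of $\eta$ for which the $Q_{n_k}$-law of $\eta-\xi_k$ lies in $U_k$. We have shown that
$$P^{(k)}\{\Pi(A_k\mid D_{n_k})<k/(k+2)\}\le3\cdot2^{-k}.\tag{C.3}$$

Translation is continuous in $L^1$. So there is an open ball $N_k\subset C^1$ about $\xi_k$, of radius at most $1/k$, such that the event in (C.3) has probability at most $4\cdot2^{-k}$ whenever $\eta_0\in N_k$. Define
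$$\mathcal B=\bigcap_{j\ge1}\ \bigcap_{m\ge1}\ \bigcup_{k\ge m:\,U_k=U_j}N_k .$$
Each union is open and meets every basic set, so $\mathcal B$ is a dense $G_\delta$.

Let $\eta_0\in\mathcal B$. By the Borel–Cantelli lemma, a.s. $\Pi(A_k\mid D_{n_k})\ge k/(k+2)$ for all large $k$ with $\eta_0\in N_k$. For these $k$, every $\eta\in A_k$ has $\mu_{n_k}(\eta)$ within Prokhorov distance $1/k$ of $U_k$. Every listed $U_j$ occurs for infinitely many such $k$, which proves the claim. ∎

**Proof of Theorem 4.** By Section 4.2, (P) holds for the priors in (a). Under (b), consistency follows from Theorem 2(ii), or from Theorem 3(1) with $\mathcal F=\{(\delta_0,G_0)\}$.

If (b) fails, $\mathcal F$ contains a pair with $\mu\ne\delta_0$. Theorem 3(2) gives a prior with full support that is inconsistent at some $\eta_1$. Translate it by $\eta_0-\eta_1$. Subtracting $(\eta_0-\eta_1)(X_i)$ from $Y_i$ shows that the translated prior is inconsistent at $\eta_0$. ∎

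**Proof of Corollary 5.** The map $c\mapsto G^{(c)}$ is a homeomorphism of $[0,\infty)$ onto a weakly closed set. A factorization with $c>1$ is impossible, since it would give $|\hat G_0(t)|\le|\hat G_0(c^kt)|\to0$ for every $t\neq0$. The first assertion now follows from Theorem 3(1).

For the second, note that $\mu$ determines $c$. Two values $c<c'$ would give $\hat G_0(ct)=\hat G_0(c't)$ near zero. Iteration would then give $\hat G_0=1$ near zero, which is impossible. Since $\mathcal F$ is compact by Lemma 11, the two parts of Theorem 3 together give the claim. ∎

## Appendix D. Proof of Theorem 7

(1) Fix $\delta>0$, and let
$$A_n=\{\theta:\ Q_n(B\cap\{|\eta-\eta_0|>3\delta\})>\delta\}.$$
Consider a ball of radius $\delta$ about a function $\zeta$, in the supremum norm over $B$, that meets $A_n$. One of the two sets $B\cap\{\pm(\zeta-\eta_0)>2\delta\}$ has $Q_n$-measure above $\delta/2$. On that set, (4) applies with $a=\delta$ to every $\eta$ in the ball.

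Theorem 1 therefore gives a test of the ball with both error probabilities at most $e^{-b'n}$, where $b'>0$ depends only on $\delta$ and $G_0$. For small $\gamma>0$ and large $n$, the set $\mathcal H_{\lceil\gamma n\rceil}$ is covered by $e^{b'n/2}$ balls. Intersecting the acceptance events shows that $A_n\cap\{\eta\in\mathcal H_{\lceil\gamma n\rceil}\}$ is testable. The rest of $A_n$ has prior probability at most $Ce^{-b\gamma n}$.

Since $\delta$ is arbitrary, the posterior of $\mu_n^B(\eta)$ concentrates at $\delta_0$. By Theorem 1 and (3), that of $\mu_n^B(\eta)*G$ concentrates at $G_0$. By Lemma 11 the posterior of $G$ is consistent, and Theorem 3(1) completes the proof.

For the last assertion, use the bound $\log N(\delta,\Theta_{1n})\le C_d(1+M_n/\delta)^d$ from [20, Theorem 2.7.1].

(2) We make two further choices in the proof of Theorem 3(2). First take $v_k\le w_ke^{-N}$, where $N$ is such that $\zeta_k\in\Theta_{1m}$ for all $m\ge N$. Then take $n_k$ so large that
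$$M_m>An_k^{1/d}\quad\text{for all }m\ge\epsilon n_k,$$
with $A$ from Lemma 12(c). This is possible because $M_m/m^{1/d}\to\infty$.

Each of the two terms added at step $k$ now gives mass at most $w_ke^{-m}$ to $\Theta_{1m}^C$, for every $m$. Summing over $k$ and normalizing gives (5). ∎

## Appendix E. Proof of Theorem 9

(1) By [13, Lemma 10], condition (6) implies that $\int L_n\,d\Pi_n\ge e^{-3n\varepsilon_n^2}$ with probability tending to one. Theorem 1 with $r=6\varepsilon_n$, together with (1), shows that the posterior concentrates where
$$\Delta:=d_K(\mu_n(\eta)*G^{(c)},G_0)<6\varepsilon_n .$$

We first bound $|\log c|$ when the scale is unknown. Define
$$e(c)=\inf_\mu d_K(\mu*G^{(c)},G_0).$$
The Kolmogorov distance is invariant under scaling and does not increase under convolution. Substituting one approximate factorization into another therefore gives
$$e(cc')\le e(c)+e(c').\tag{E.1}$$
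Let $I=[c_0,\sqrt{c_0}]\cup[2,\infty)$. No $c\in I$ gives a factor of $G_0$, so Lemma 11 implies $e_0:=\inf_Ie>0$.

If $\Delta<e_0$, then $c\in(\sqrt{c_0},2)$. For $c\ne1$, let $j$ be the least positive integer for which $c^j$ lies outside this interval. Then $c^j\in I$ and $j|\log c|\le C_0:=\max\{\log4,\log(1/c_0)\}$. By (E.1), $e_0\le j\,e(c)\le j\Delta$. Hence
$$|\log c|\le C_0\Delta/e_0 .$$
Since $d_K(G^{(c)},G_0)\le|\log c|\sup_z|z|g_0(z)$, we also have $d_K(\mu_n(\eta)*G_0,G_0)\le C_1\Delta$. This is immediate when the scale is known.

Let $f$ be the convolution of $g_0$ with the standard normal density. Its total variation is less than one. For any law $\mu$, integration by parts and Fourier inversion give
$$d_K(\mu*G_0,G_0)\ge\int f\,d(G_0-\mu*G_0)=\frac1{2\pi}\iint(1-\cos tu)\,e^{-t^2/2}|\hat G_0(t)|^2\,dt\,d\mu(u).$$
Because $|\hat G_0|\ge1/2$ near zero, the inner integral is at least a positive multiple of $\min(u^2,1)$. This proves (1).

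(2) Put $u(z)=g_0(z-1)/g_0(z)-1$. Under $G_0$ it has mean zero and variance $v\in(0,\infty)$. Let $\gamma=\varepsilon_n/(2\sqrt v)$.

Let $\Lambda$ be a law on continuous functions under which the values $\eta(x_i)-\eta_0(x_i)$, $i\le n$, are independent Bernoulli($\gamma$) variables. Fix $\sigma=\sigma_0$ and take
$$\Pi_n=e^{-n\varepsilon_n^2}\delta_{\eta_0}+(1-e^{-n\varepsilon_n^2})\Lambda ,$$
which satisfies (6). With $e_i=Y_i-\eta_0(x_i)$, the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives
$$\log\int L_n\,d\Lambda\ge\gamma\sum_iu(e_i)-\gamma^2\sum_iu(e_i)^2\ge-2nv\gamma^2=-n\varepsilon_n^2/2$$
with probability tending to one.

The set on which fewer than $n\gamma/2$ of the values equal one has prior probability at most $e^{-n\varepsilon_n^2}+e^{-n\gamma/8}$. By (1), its posterior probability tends to zero. Outside this set the integral in the theorem is at least $\gamma/2$. ∎

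## Appendix F. Proof of Theorem 10

Dytso et al. [9] studied the decomposability of these laws, using real zeros of the characteristic function as an obstruction. We need complex zeros as well. For even $p$, expansions of the zeros like the one below appear in [17].

The cases $p=1,2$ were treated in Section 6.1. Let $p>1$, $p\ne2$, and put $q=p/(p-1)$. Up to scaling, the moment generating function is
$$\Psi(z)=F(z)+F(-z),\qquad F(z)=\int_0^\infty e^{zx-x^p}\,dx,$$
an entire function of finite order. Suppose that some $c\in(0,1)$ belongs to $D(G_0)$, so that (7) holds.

*Case I: $p$ is not an even integer.* We show that $\Psi$ has only finitely many zeros on each ray $z=re^{i\vartheta}$. By symmetry we may assume $0\le\vartheta\le\pi/2$.

Suppose first that $\vartheta>\pi/(2q)$. Both $w=z$ and $w=-z$ satisfy $|\arg w|<\pi/2+\pi/(2p)$. In $F(-w)$, rotate the path to a ray on which $x^p$ and $wx$ have positive real parts. On this ray $|e^{-x^p}-1+x^p|\le|x|^{2p}$, so
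$$F(-w)=w^{-1}-\Gamma(p+1)w^{-p-1}+O(r^{-2p-1}).$$
Adding the two expansions gives
$$\Psi(z)\sim-\Gamma(p+1)(1-e^{i\pi p})z^{-p-1},\tag{F.1}$$
and the coefficient is not zero.

Suppose next that $\vartheta\le\pi/(2q)$. Put $x_0=(z/p)^{1/(p-1)}$ and $\lambda=x_0^p$, so that $0\le\arg\lambda\le\pi/2$. Rotating the path to pass through $x_0$ gives
$$F(z)=x_0\int_0^\infty e^{\lambda(ps-s^p)}\,ds .$$
When $\arg\lambda=\pi/2$ the integral is improper. The identity then follows by continuity, because integration by parts bounds the tail uniformly in $\arg\lambda$.

The function $ps-s^p$ is strictly concave, with a nondegenerate maximum at $s=1$. Laplace's method, or stationary phase when $\arg\lambda=\pi/2$, gives
$$|F(z)|\sim C|x_0|\,|\lambda|^{-1/2}e^{(p-1)\operatorname{Re}\lambda}\ge C'r^{(2-p)/(2p-2)}.$$
The last exponent exceeds $-1/2$, while $|F(-z)|\le1/(r\cos\vartheta)$. Hence $\Psi(z)\neq0$ for large $r$.

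On the other hand, $\Psi$ has a zero $z_0\neq0$. Otherwise Hadamard's theorem would make it the exponential of a polynomial, contradicting (F.1) on the imaginary axis. By (7), all the points $z_0c^{-k}$ are zeros. They lie on one ray, which is a contradiction.

*Case II: $p\ge4$ is even.* For $t>0$ put $u=(t/p)^q$. Then
$$\Psi(it)=u^{1/p}\int_{\mathbb R}e^{u(ipy-y^p)}\,dy .$$
Let $\omega=\pi/(2p-2)$. Move the path to the horizontal line through the saddle points $e^{i\omega}$ and $-e^{-i\omega}$. On this line, $\operatorname{Re}y^p$ has its critical points at $\arg y=(2j+1)\omega$, $0\le j\le p-2$, with values
$$(-1)^{j+1}\frac{\sin^p\omega}{\sin^{p-1}((2j+1)\omega)}.$$
The modulus of the integrand is therefore largest exactly at the two saddle points, and both maxima are nondegenerate. Their contributions are complex conjugates. With $\lambda=iue^{i\omega}$, Laplace's method gives the first as a nonzero constant times
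$$u^{-1/2}e^{(p-1)\lambda}\Big(1+\frac a\lambda+O(u^{-2})\Big),\qquad a=\frac{(p-2)(2p-1)}{24p(p-1)}\ne0 .$$
Thus, for a constant $\Phi_0$, $\Psi(it)$ is a positive function times
$$\cos\Big\{(p-1)u\cos\omega+\Phi_0-\frac{a\cos\omega}u\Big\}+O(u^{-2}).$$

Put $v=(p-1)u\cos\omega/\pi$. Every large zero satisfies
$$v=k+\beta+\gamma/k+O(k^{-2})$$
for some integer $k$, where $\beta$ and $\gamma\ne0$ are constants. Every large $k$ occurs, by a change of sign.

By (7), multiplication of $v$ by $m=c^{-q}>1$ maps zeros to zeros. So the distance from $mk+(m-1)\beta$ to the integers tends to zero. Taking consecutive values of $k$ shows that $m$ is an integer, and hence so is $(m-1)\beta$. The image of a zero with index $k$ therefore has index $mk+(m-1)\beta$ for large $k$. Comparing the terms of order $1/k$ gives $m\gamma=\gamma/m$, a contradiction. ∎
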